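\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Zn}{\mathcal{Z}_n}
\newcommand{\Ztri}{\mathcal{Z}_n^{\triangle}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Sparse, Smooth and Hard:\\ a sharp computational threshold for arbitrary drift\\ in the Dynamic Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Dynamic Stochastic Block Model (DSBM) in which an arbitrary set of at most $\varepsilon_n n$ nodes changes community at each time step. Keriven and Vaiter showed that smoother dynamics allow for sparser snapshots. We find the sharp constant in this trade-off for the efficient detection of $K$ balanced communities. The problem is governed by one signal-to-noise ratio, normalized so that the Kesten--Stigum threshold of Markov dynamics equals $1$. Above $3/2$, a single polynomial-time algorithm detects the current communities for \emph{every} admissible evolution. Below $3/2$, no polynomial of degree $n^{1/13}$ does. Yet exhaustive search succeeds for every evolution strictly below $3/2$. Arbitrary drift thus opens a statistical--computational gap, in the low-degree sense, even for two symmetric communities, where the static model has none. The reason is a rigidity property: in the evolutions that are hardest for efficient methods, every node follows a hidden periodic clock.
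\end{abstract}

\section{Introduction}

Networks of contacts or messages are recorded as sequences of snapshots, and the groups that structure them move while they are being observed. One snapshot may be far too sparse to reveal these groups. Edges must then be borrowed from the past, but old edges describe old communities. The DSBM is the standard setting for studying this compromise: each snapshot is drawn from a Stochastic Block Model (SBM)~\cite{HLL}, and the memberships evolve. In the \emph{Markov} DSBM~\cite{YCZGJ}, each node moves independently with probability $\varepsilon_n$ per step. In the \emph{deterministic} DSBM~\cite{PZ}, one only assumes that at most $\varepsilon_n n$ nodes move at each step. A guarantee in the second model holds whatever mechanism drives the nodes. This paper asks exactly how sparse the snapshots can be in that model.

\paragraph*{Guarantees for dynamic community detection}
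Building on~\cite{LR}, Pensky and Zhang~\cite{PZ} proved that Spectral Clustering (SC) on a time-averaged adjacency matrix is consistent in the deterministic DSBM when the degrees $n\alpha_n$ are at least logarithmic. Keriven and Vaiter~\cite{KV} showed that smoothness can pay for sparsity: for a fixed connectivity pattern, $n\alpha_n/\varepsilon_n\gtrsim\log^2 n$ suffices. Related consistency results allow the connectivity to vary~\cite{LL}. These are sufficient conditions with unspecified constants, and they do not locate the point where the communities become detectable.

In the static SBM, this point is well understood. Efficient detection is possible above the Kesten--Stigum (KS) threshold~\cite{DKMZ,Mas,MNS18,AS,HS}, and low-degree polynomials fail below it~\cite{HS,SoW}. With two symmetric communities, every estimator fails below it~\cite{MNS15}, so there is no hard phase. For the Markov DSBM, Ghasemian et al.~\cite{GZCMP} computed the KS threshold and conjectured that it is the detectability threshold; see also~\cite{DCT,YLS}. Their computation relies on the law of the dynamics. To our knowledge, no sharp threshold was known or conjectured for the deterministic DSBM.

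Two other results are related in spirit. An adversary acting on the \emph{edges} can shift the static threshold~\cite{MPW}. Multi-layer models with two communities have a computational gap when the connectivity of each layer is unknown~\cite{LZZ}. In our setting, the edges are not corrupted, and the connectivity is fixed and known.

\paragraph*{Contributions}
We work with a signal-to-noise ratio $\snr$, defined in~\eqref{eq:snr}. It is proportional to $n\alpha_n/\varepsilon_n$, and the threshold of~\cite{GZCMP} is $\snr=1$. For any fixed number $K\ge2$ of communities, we prove the following.
\begin{itemize}
\item[--] If $\snr>3/2$, one polynomial-time algorithm detects the current communities for all admissible evolutions (Theorem~\ref{thm:easy}). The mean degree of a snapshot may tend to $0$.
\item[--] If $\snr<3/2$, no polynomial of degree $n^{1/13}$ does so, even with access to the whole history (Theorem~\ref{thm:hard}). Hence $3/2$ is the exact threshold for low-degree methods.
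\item[--] It is not the statistical threshold. Exhaustive search succeeds for all admissible evolutions when $\snr>3/2-\delta_K$, for some $\delta_K>0$. On the class of evolutions that defeats polynomials, it succeeds as soon as $\snr>1$ (Theorem~\ref{thm:gap}).
\item[--] Below a constant value of $\snr$, every estimator fails. For two weakly contrasted communities this value is close to $1.207$, which is above the Markov threshold (Proposition~\ref{prop:imp}).
\end{itemize}
We borrow self-avoiding walk statistics and their rounding from Hopkins and Steurer~\cite{HS}, dual certificates from Sohn and Wein~\cite{SoW}, and information percolation from Polyanskiy and Wu~\cite{PW}. The main new ingredients are a least favourable drift, an analysis of the walks that holds for each deterministic evolution, and the rigidity argument behind Theorem~\ref{thm:gap}.

\paragraph*{Outline}
Section~\ref{sec:frame} sets up the model. Section~\ref{sec:walks} gives a general sufficient condition for recovery. Sections~\ref{sec:eff} and~\ref{sec:stat} state the results with and without computational constraints. The theorems are proved in Section~\ref{sec:proofs}, and the remaining statements in the Appendix.

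\section{Framework and notations}\label{sec:frame}

We write $[n]=\{1,\dots,n\}$. For matrices, $\ip{\cdot}{\cdot}$ and $\norm{\cdot}_F$ are the Frobenius inner product and norm, and $\norm{\cdot}$ is the spectral norm. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. The triangular kernel is $\kappa(u)=\max(0,1-|u|)$. For every integer $q\geq 1$,
\begin{equation}\label{eq:kappa}
\int_\RR\kappa^2=\frac23,\qquad \sum_{k\in\mathbb Z}\kappa(k/q)=q,\qquad \sum_{k\in\mathbb Z}\kappa(k/q)^2=\frac{2q}3+\frac1{3q}.
\end{equation}

\paragraph*{Stochastic Block Model}
At step $s\in\{0,\dots,t\}$, node $i\in[n]$ has a label $z_i(s)\in[K]$. We observe symmetric adjacency matrices $A_0,\dots,A_t$ whose entries above the diagonal are all independent. As in~\cite{KV}, an edge has probability $\alpha_n$ inside a community and $\tau\alpha_n$ between communities, with $0<\tau<1$.

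Let $\xi_1,\dots,\xi_K\in\RR^{K-1}$ satisfy $\ip{\xi_k}{\xi_l}=K\one_{k=l}-1$, so that $\sum_k\xi_k=0$ and $\sum_k\xi_k\xi_k^\top=K\,\Id$. Put
\[
x_i(s)=\xi_{z_i(s)},\qquad X_{ij}(s)=\ip{x_i(s)}{x_j(s)}.
\]
The matrix $X(s)$ is positive semidefinite and encodes the partition at step $s$. The edge probabilities are
\[
p\,\bigl(1+\theta X_{ij}(s)\bigr),\qquad\text{where}\quad p=\alpha_n\frac{1+(K-1)\tau}{K},\quad \theta=\frac{1-\tau}{1+(K-1)\tau}.
\]
Thus $np$ is the mean degree and $\theta$ is the contrast. We set $Y_{ij}(s)=((A_s)_{ij}-p)/(p\theta)$ for $i\ne j$, which has mean $X_{ij}(s)$, and $Y_{ii}(s)=0$.

\paragraph*{Dynamic SBM}
A \emph{drift} is a deterministic array $z=(z_i(s))$, and $\E_z$ is the corresponding expectation. It is \emph{admissible} if at most $\varepsilon_nn$ nodes change label at each step, and all communities have size within $n^{3/4}$ of $n/K$ at all times. Let $\Zn$ be the set of admissible drifts. The time scale and the signal-to-noise ratio of the model are
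\begin{equation}\label{eq:snr}
T=\frac{K-1}{K\varepsilon_n},\qquad \snr=\lim_{n\to\infty}np\,\theta^2\,T .
\end{equation}
Throughout, $K$ is fixed, the limit exists in $(0,\infty)$, and
\[
p\to0,\qquad \theta\le\theta_0<1,\qquad n^{-1/2}\le\varepsilon_n\to0,\qquad t/T\to\infty,\qquad t\le n^{O(1)}.
\]
The contrast $\theta$ may depend on $n$. Algorithms know $K,p,\theta,\varepsilon_n$, and nothing else about $z$.

The \emph{autocorrelation} of a drift is
\[
r_z(s,u)=\frac1n\sum_i\rho_i(s,u),\qquad \rho_i(s,u)=\frac{\ip{x_i(s)}{x_i(u)}}{K-1}.
\]
Admissibility implies $r_z(s,u)\ge1-|s-u|/T$, see~\eqref{eq:lip}. We let $\Ztri\subset\Zn$ be the set of admissible drifts that decorrelate as fast as this allows:
\[
\bigl|r_z(s,u)-\kappa\bigl((s-u)/T\bigr)\bigr|\le\sqrt{\varepsilon_n}+1/\sqrt{\log n}\qquad\text{for all }s,u.
\]

\paragraph*{Goal and error measure}
As in~\cite{KV}, we estimate the communities at the current step $t$. An estimator outputs a split $y\in\{\pm1\}^n$ of the nodes, whose \emph{overlap} at step $s$ is
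\[
\ov_s(y)=\frac{y^\top X(s)y}{n^2}=\norm{M_s(y)}^2\in[0,K],\qquad M_s(y)=\frac1n\sum_iy_ix_i(s).
\]
A random split has expected overlap $O(1/n)$. An overlap of order one means that the communities are divided between the two sides in different proportions, which is the notion of detection of~\cite{AS}. For $K=2$, the overlap is $(1-2e)^2$, where $e$ is the misclassified fraction. We measure success in expectation, as in~\cite{HS,PW}: a possibly randomized estimator $\hat y$ achieves \emph{weak recovery} over a class of drifts if
\[
\liminf_{n\to\infty}\ \inf_{z}\ \E_z\ov_t(\hat y)>0,
\]
where the infimum is over that class.

\paragraph*{Low-degree polynomials}
Let $F$ be an $n\times n$ matrix whose entries are polynomials in the entries of $A_0,\dots,A_t$. Let $\beta$ be a probability vector on $\{0,\dots,t\}$, for instance the point mass at $t$. With the convention $0/0=0$, we define
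\[
\corr_z(F,\beta)=\frac{\E_z\ip{F}{\sum_s\beta_sX(s)}}{n\,(\E_z\norm F_F^2)^{1/2}}.
\]
The failure of polynomials of degree much larger than $\log n$ is the standard evidence of computational hardness in block models~\cite{HS,ScW,SoW}. It is not a proof that all polynomial-time algorithms fail.

\section{From weighted walks to weak recovery}\label{sec:walks}

Smoothing gives each edge a weight that depends on its age. We instead give a weight to each \emph{pair of edges meeting at a node}, depending on both of their dates.

Fix an integer $q\ge3$. The steps $s\equiv0\pmod q$ are called \emph{transport} steps, the steps $s\equiv1\pmod q$ are \emph{validation} steps, and all others are \emph{training} steps. Given an origin $s_0\le t$, the \emph{block} $J\in\{0,1,\dots\}$ is the set of steps with $J\le q(s_0-s)/T<J+1$. Let $Y^J$ and $X^J$ be the averages of $Y(s)$ and $X(s)$ over the training steps of block $J$. The entries of $Y^J$ have variance of order $n\nu$, where
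\[
\nu=\frac{q}{(1-2/q)\,\snr}.
\]
A \emph{window} is a set of $m$ consecutive blocks, and $\bar X$ is the average of the $X^J$ over the window. \emph{Weights} are symmetric arrays $w_i(J,J')\in[-1,1]$ indexed by the window, one for each node, with $w_i(J,J)=1$. Define
\begin{equation}\label{eq:F}
F_{ij}=n^{1-\ell}\sum_{\substack{i=i_0,i_1,\dots,i_\ell=j\\ \text{distinct}}}\ \sum_{\substack{J_1,\dots,J_\ell\\ J_1=J_\ell}}\ \prod_{a=1}^{\ell}Y^{J_a}_{i_{a-1}i_a}\prod_{a=1}^{\ell-1}w_{i_a}(J_a,J_{a+1}).
\end{equation}
The signal and the noise in $F$ are controlled by
\[
\Gamma=\frac1{nm}\sum_i\sum_{J,J'}w_i(J,J')\,\bar\rho_i(J,J'),\qquad \Lambda=\max_{i,J}\sum_{J'}w_i(J,J')^2,
\]
where $\bar\rho_i(J,J')$ is the average of $\rho_i(s,u)$ over the training steps $s$ of $J$ and $u$ of $J'$.

\begin{proposition}[Weighted walks]\label{prop:walk}
Fix $q,m$ and $\delta>0$, and let $\ell=2\lceil\log n/\log(1+\delta)\rceil+1$. For $n$ large, consider any admissible drift, window and weights such that
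\begin{equation}\label{eq:cond}
\Gamma\ge\sqrt{(1+2\delta)\,\nu\Lambda}.
\end{equation}
Then the following hold.
\begin{enumerate}
\item[(i)] $\E_z\ip F{\bar X}\ge c\,n\,(\E_z\norm F_F^2)^{1/2}>0$.
\item[(ii)] A randomized polynomial-time algorithm, given the weights and the training snapshots, returns $y\in\{\pm1\}^n$ with $\E_z\,y^\top\bar Xy\ge c\,n^2$.
\end{enumerate}
The constant $c>0$ depends only on $K,m,\delta$ and on positive lower and upper bounds for $\nu$.
\end{proposition}

Choosing a uniform block, then a uniform training step $s$ in it, turns (ii) into $\E_z\ov_s(y)\ge c$. The next lemma carries this estimate to the present.

\begin{lemma}[Transport]\label{lem:transport}
Fix $q$ and $L,c>0$, and let $z$ be admissible. Let $(y,s)$ be a random pair, independent of the transport snapshots, with $t-LT\le s\le t$ and $\E_z\ov_s(y)\ge c$. For $n$ large, a polynomial-time procedure computes $\hat y$ with $\E_z\ov_t(\hat y)\ge c'$, where $c'>0$ depends only on $c,L,q,K,\snr$.
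\end{lemma}

Both statements are proved in the Appendix. They explain the constant $3/2$ as follows. Suppose that $r_z(s,u)\approx r((s-u)/T)$ and $w_i(J,J')=g((J-J')/q)$. For fine blocks and long windows, condition~\eqref{eq:cond} becomes
\[
\snr\Bigl(\int gr\Bigr)^2>\int g^2 .
\]
The best choice is $g=r$, which gives $\snr\int r^2>1$. Markov dynamics have $r(u)=e^{-|u|}$, hence the threshold $1$. For an unknown drift, the choice $g=\kappa$ guarantees $\int gr\ge\int\kappa^2=2/3$, and no other $g$ does better when $r=\kappa$. This is a saddle point of the kind met in robust matched filtering~\cite{KP}. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\def\arraystretch{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
 & Drift & Regime & Conclusion\\ \hline
\cite{PZ} & arbitrary & $n\alpha_n\gtrsim\log n$ & SC is consistent\\
\cite{KV} & arbitrary & $n\alpha_n/\varepsilon_n\gtrsim\log^2n$ & SC is consistent\\
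\cite{GZCMP} & Markov & $\snr=1$ & predicted threshold\\ \hline
Theorem~\ref{thm:easy} & arbitrary & $\snr>3/2$ & weak recovery in polynomial time\\
Theorem~\ref{thm:hard} & arbitrary & $\snr<3/2$ & low-degree polynomials fail\\
Theorem~\ref{thm:gap} & arbitrary & $\snr>3/2-\delta_K$ & weak recovery by exhaustive search\\ \hline
\end{tabular}
\caption{Sparsity and smoothness in the DSBM. The first two rows are for fixed $K$ and $\tau$.}
\label{tab}
\end{table}

\section{The threshold for efficient recovery}\label{sec:eff}

\subsection{Above the threshold}

\begin{theorem}\label{thm:easy}
If $\snr>3/2$, a randomized polynomial-time algorithm that reads only the last $O(1/\varepsilon_n)$ snapshots achieves weak recovery over $\Zn$. Moreover, there are a matrix $F$ of polynomials of degree $O(\log n)$ and a probability vector $\beta$ such that
\[
\liminf_{n\to\infty}\ \inf_{z\in\Zn}\corr_z(F,\beta)>0 .
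\]
\end{theorem}

For two communities, the condition reads $np\,\theta^2>3\varepsilon_n$, against $np\,\theta^2>2\varepsilon_n$ for Markov dynamics. No independence, stationarity or exchangeability of the labels is assumed.

\subsection{Below the threshold}

\begin{theorem}\label{thm:hard}
Let $\snr<3/2$ and let $n$ be large enough. For every matrix $F$ of polynomials of degree at most $n^{1/13}$ and every probability vector $\beta$,
\[
\inf_{z\in\Ztri}\corr_z(F,\beta)\le n^{-1/3}.
\]
\end{theorem}

The two theorems concern the same minimax quantity, which therefore has a sharp transition at $3/2$. Since $\beta$ is arbitrary, Theorem~\ref{thm:hard} also covers the offline problem of estimating past communities.

\section{Recovery without computational constraints}\label{sec:stat}

\subsection{Exhaustive search}

\begin{theorem}\label{thm:gap}
For every $K\ge2$, there is $\delta_K>0$ depending only on $K$ such that an estimator running in time $e^{O(n)}$ achieves weak recovery
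\begin{enumerate}
\item[(i)] over $\Zn$, if $\snr>3/2-\delta_K$;
\item[(ii)] over $\Ztri$, if $\snr>1$.
\end{enumerate}
\end{theorem}

Part (i) says that no drift can make $3/2$ a statistical barrier. A drift that resists weighted walks near $3/2$ must have a nearly triangular autocorrelation. We show that most nodes must then move only at multiples of $T$, shifted by a phase of their own. The phases take $O(n)$ bits to describe and remain useful over many periods, so a search can find phases that work. By Theorem~\ref{thm:hard}, low-degree polynomials cannot exploit them. On $\Ztri$, the gap covers the whole range $1<\snr<3/2$.

\subsection{Impossibility}

\begin{proposition}\label{prop:imp}
Assume that $\snr<1/K^2$, or that $K=2$ and
\[
\snr<\frac{1+\sqrt2}{2}\cdot\frac{1+\sqrt{1-\theta_0^2}}{2}.
\]
Then every estimator satisfies $\inf_{z\in\Zn}\E_z\ov_t(\hat y)\to0$.
\end{proposition}

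The second bound exceeds $1$ whenever $\theta_0\le3/4$. For $K=2$ and $\theta\to0$, the statistical threshold thus lies in $[\frac{1+\sqrt2}2,\frac32)$. We do not determine its exact value.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

A change of label modifies $\rho_i$ by at most $K/(K-1)$, and $x_i$ by $\sqrt{2K}\le K$ in norm. Hence every admissible drift satisfies
\begin{equation}\label{eq:lip}
\frac1n\sum_i|\rho_i(s,u)-\rho_i(s',u')|\le\frac{|s-s'|+|u-u'|}{T},\qquad
\frac1n\sum_i\norm{x_i(s)-x_i(u)}\le\frac{K|s-u|}T .
\end{equation}
Since the communities are balanced, we have uniformly in $z,s,i$
\begin{equation}\label{eq:bal}
\frac1n\sum_jx_j(s)x_j(s)^\top=\Id+o(1),\qquad \frac1n\sum_j\bigl(1+\theta X_{ij}(s)\bigr)=1+o(1).
\end{equation}
Finally, for $i\neq j$ and $\sigma=1+\theta X_{ij}(s)\in[1-\theta_0,K]$,
\begin{equation}\label{eq:var}
\Var_zY_{ij}(s)=\frac{\sigma(1-p\sigma)}{p\theta^2}.
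\end{equation}

\subsection{Triangular weights: proof of Theorem~\ref{thm:easy}}

Take $s_0=t$, the window made of the first $m=q^2$ blocks, and $w_i(J,J')=\kappa((J-J')/q)$. By~\eqref{eq:kappa}, $\Lambda=\frac{2q}3+\frac1{3q}$. Whenever the weight is non-zero, \eqref{eq:lip} gives
\[
\frac1n\sum_i\bar\rho_i(J,J')\ge\kappa\Bigl(\frac{J-J'}q\Bigr)-\frac1q\ge0 .
\]
Keeping only the blocks $J$ at distance at least $q$ from both ends of the window, we get $\Gamma\ge(1-2/q)(\Lambda-1)$. Therefore, for every admissible drift,
\[
\frac{\Gamma^2}{\nu\Lambda}\ge\snr\,(1-2/q)^3\,\frac{(\Lambda-1)^2}{q\Lambda}.
\]
The right-hand side tends to $\frac23\snr>1$ as $q\to\infty$. So~\eqref{eq:cond} holds for some fixed $q$ and $\delta$. Proposition~\ref{prop:walk}(ii) and Lemma~\ref{lem:transport} give the algorithm, and Proposition~\ref{prop:walk}(i) gives $F$ and $\beta$. \qed

\subsection{Failure of polynomials: proof of Theorem~\ref{thm:hard}}

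Let $D=\lfloor n^{1/13}\rfloor$, $R=\lceil\log n\rceil$ and $T'=\lceil(1+3/R)T\rceil$.

\subsubsection{A least favourable drift}

Cut the time axis of node $i$ into \emph{lives} of $RT'$ steps, starting at the steps congruent to $i$ modulo $RT'$. Each life receives an independent uniform phase modulo $T'$. The label is redrawn uniformly at the first step of the life and at every step congruent to the phase. In this subsection, $\E$ averages over both this random drift and the snapshots. Distinct lives are independent, and for $s,u$ in the same life of node $i$,
\begin{equation}\label{eq:life}
\E\,x_i(s)=0,\qquad \E\,x_i(s)x_i(u)^\top=\kappa\bigl((s-u)/T'\bigr)\,\Id .
\end{equation}

\begin{lemma}\label{lem:prior}
For $n$ large, $z\in\Ztri$ with probability at least $1-\exp(-n^{1/3})$.
\end{lemma}
\begin{proof}
The expected number of changes at a given step is at most
\[
\frac{K-1}K\Bigl(\frac n{T'}+\frac n{RT'}+1\Bigr)\le(1-1/R)\,\varepsilon_nn .
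\]
The nodes are independent, so by Chernoff's bound this number exceeds $\varepsilon_nn$ with probability at most $\exp(-c\sqrt n/R^2)$. A fraction $O(1/R)$ of the nodes starts a life during any $T'$ steps. Thus~\eqref{eq:life} gives $\E\,r_z(s,u)=\kappa((s-u)/T)+O(1/R+\varepsilon_n)$. By Hoeffding's inequality, each condition on $r_z(s,u)$ or on a community size fails with probability at most $2\exp(-c\sqrt n)$. There are $n^{O(1)}$ conditions in total.
\end{proof}

\subsubsection{A dual certificate}

An \emph{observation} is a pair $e=(\{i,j\},s)$ with $i\ne j$. We write $X_e=X_{ij}(s)$, $Y_e=Y_{ij}(s)$ and $\sigma_e=1+\theta X_e$. For a set $H$ of observations, $X^H=\prod_{e\in H}X_e$, and similarly for other symbols. The recursive construction below adapts the method of~\cite{SoW}. To obtain a minimax statement, we bound the certificate separately for each admissible drift.

\begin{lemma}\label{lem:dual}
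For every observation $e_0$, there is a function $U$ of the drift and the snapshots such that $\E[Uf]=\E[X_{e_0}f]$ for all polynomials $f$ of degree at most $D$. It satisfies $\E_zU^2\le CR^3/n$ for every admissible $z$, and $\E_zU^2\le n^{CD}$ for every $z$.
\end{lemma}

\begin{proof}
\emph{Construction.} Let $\psi_e=p\theta^2(Y_e-X_e)/(1-p\sigma_e)$. By~\eqref{eq:var},
\[
\E_z\psi_e=0,\qquad \E_z\psi_eY_e=\sigma_e,\qquad \omega_e:=\E_z\psi_e^2=\frac{p\theta^2\sigma_e}{1-p\sigma_e}.
\]
We take $U=\sum_{|H|\le D}c_H\psi^H$ with deterministic coefficients, so that $\E_zU^2=\sum_Hc_H^2\omega^H$. The monomials $Y^H$ with $|H|\le D$ span the polynomials of degree at most $D$. The required identity is therefore
\begin{equation}\label{eq:rec}
\sum_{G\subseteq H}c_G\,\E[\sigma^GX^{H\setminus G}]=\E[X_{e_0}X^H]\qquad\text{for all }|H|\le D.
\end{equation}
Since $\E\sigma^H>0$, this defines the $c_H$ recursively.

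\emph{Support.} View each observation as an edge between the two lives it involves. Let $H+e_0$ be the multigraph formed by $H$ and one extra copy of $e_0$. Call $H$ \emph{good} if $H+e_0$ is connected and has no vertex of degree one. We show by induction on $|H|$ that $c_H=0$ otherwise.

Suppose that $H+e_0$ has a vertex of degree one. No good $G\subseteq H$ touches this vertex, and if it is an end of $e_0$ there is no good $G$ at all. Averaging over this life cancels the right-hand side of~\eqref{eq:rec} and every term with $G$ good. Hence $c_H=0$.

Suppose that $H+e_0$ is disconnected, and let $H_1+e_0$ be the component of $e_0$. Every good $G\subseteq H$ lies in $H_1$. Without its term $G=H$, equation~\eqref{eq:rec} is then the equation for $H_1$ multiplied by $\E X^{H\setminus H_1}$. Again $c_H=0$.

\emph{Size of the coefficients.} Fix a good $H$. Its \emph{branch vertices} are the two ends of $e_0$ and the vertices of degree at least three. They cut $H$ into $g$ \emph{chains}, that is, possibly closed paths whose inner vertices are not branch vertices. For a chain $P$, let $W(P)$ be the product over its inner vertices of $\kappa((s-u)/T')$, where $s,u$ are the dates of the two incident edges. Extend $W$ multiplicatively to unions of chains.

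Given the labels in the branch vertices, the chains are independent. By~\eqref{eq:life}, the conditional means of $X^P$ and $\sigma^P$ are respectively
\[
W(P)\ip{x}{x'}\qquad\text{and}\qquad1+\theta^{|P|}W(P)\ip x{x'}\ge1-\theta_0,
\]
where $x,x'$ are the label vectors at the two ends of $P$. Put $C_0=K/(1-\theta_0)$. If $G'\subseteq G$ are unions of $j'$ and $j$ chains of $H$, it follows that
\[
|\E[\sigma^{G'}X^{G\setminus G'}]|\le C_0^{j-j'}W(G\setminus G')\,\E\sigma^G,\qquad
|\E[X_{e_0}X^G]|\le KC_0^jW(G)\,\E\sigma^G .
\]
Every good subset of $H$ is a non-empty union of chains of $H$. By induction in~\eqref{eq:rec}, a good union $G$ of $j$ chains satisfies $|c_G|\le KC_0^jf_jW(G)$, where $f_j=1+\sum_{0<j'<j}\binom j{j'}f_{j'}$. The number $f_j$ counts the ordered partitions of $[j]$, so $f_j\le j^j$. In particular,
\begin{equation}\label{eq:coef}
|c_H|\le K(C_0g)^g\,W(H).
\end{equation}
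There are $n^{O(D)}$ sets $H$, and $\omega_e\le1$. This proves the bound for arbitrary $z$.

\emph{Summation.} Let $z$ be admissible. By~\eqref{eq:bal}, the sum of $\omega_e$ over the observations with a given date and a given endpoint is at most some $a=(1+o(1))np\theta^2$. Each term is at most $Ca/n$. By~\eqref{eq:kappa},
\[
\varrho:=a\sum_{k\in\mathbb Z}\kappa(k/T')^2\longrightarrow\tfrac23\,\snr<1 .
\]
Build a chain from a given life by choosing alternately a date and a node. The sum of $W(P)^2\omega^P$ over all such chains is at most $RT'a/(1-\varrho)\le CR$. If the final life is also given, the last node is forced and the sum is at most $CR/n$.

Let $k\in[1,D]$ be the cycle rank of $H+e_0$, and $h$ its number of branch vertices. The sum of $(\text{degree}-2)$ over the vertices is $2k-2$. Hence $h\le2k$ and $g=h+k-2\le3k$. Every branch vertex is connected in $H$ to an end of $e_0$. So $H$ can be built from the ends of $e_0$ by adding $h-2$ chains that each reach a new branch vertex, then $k$ chains with both ends given. There are at most $2k\,(2k)^{6k}$ ways to choose $h$ and to specify which branch vertices each chain joins. With~\eqref{eq:coef}, we obtain
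\[
\E_zU^2\le\sum_{k=1}^D\Bigl(\frac{CR^3k^{12}}n\Bigr)^k\le\frac{C'R^3}n,
\]
because $R^3D^{12}/n\to0$.
\end{proof}

\subsubsection{Conclusion}

Let $U(s)$ be the matrix with diagonal $K-1$ whose $(i,j)$ entry is the certificate for $(\{i,j\},s)$. Let $U_\beta=\sum_s\beta_sU(s)$ and $X_\beta=\sum_s\beta_sX(s)$. Then $\E\ip F{X_\beta-U_\beta}=0$. By convexity, $\E_z\norm{U_\beta}_F^2$ is at most $CR^3n$ for admissible $z$, and at most $n^{CD}$ for all $z$.

Put $\mathcal N(z)=(\E_z\norm F_F^2)^{1/2}$. Under any drift $z'$, the edge probabilities lie in $[n^{-2},1/2]$. The associated orthonormal product basis of polynomials of degree at most $D$ has $n^{O(D)}$ elements, each bounded by $n^{O(D)}$. Expanding $F$ in this basis gives $\mathcal N(z)\le n^{CD}\mathcal N(z')$ for all $z,z'$.

Suppose that $\corr_z(F,\beta)>n^{-1/3}$ for all $z\in\Ztri$. Then $\min_z\mathcal N(z)>0$. By Cauchy--Schwarz and Lemma~\ref{lem:prior},
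\[
0=\E\ip F{X_\beta-U_\beta}\ge\Bigl[\tfrac12\bigl(n^{2/3}-CR^{3/2}\sqrt n\bigr)-e^{-n^{1/3}}n^{CD}\Bigr]\min_z\mathcal N(z).
\]
The right-hand side is positive for $n$ large, a contradiction. \qed

\subsection{Hidden clocks: proof of Theorem~\ref{thm:gap}}

By Theorem~\ref{thm:easy}, we may assume $\snr\le3/2$.

\subsubsection{Rigidity}

For a trajectory $\zeta\in[K]^{\mathbb Q}$, write $x(u)=\xi_{\zeta(u)}$ and $\rho(u,u')=\ip{x(u)}{x(u')}/(K-1)$. Let $\mathcal M$ be the set of laws $\Pi$ on $[K]^{\mathbb Q}$ that are invariant under rational shifts and satisfy $r_\Pi(u):=\E_\Pi\,\rho(0,u)\ge1-|u|$. It is compact for the convergence of finite-dimensional marginals. For $\Pi\in\mathcal M$,
\begin{equation}\label{eq:jump}
\Pi\bigl(\zeta(u)\ne\zeta(u')\bigr)=\tfrac{K-1}K\bigl(1-r_\Pi(u-u')\bigr)\le\tfrac{K-1}K|u-u'| .
\end{equation}
Hence $r_\Pi$ is $1$-Lipschitz and extends to $\RR$. By Fatou's lemma, $\mathcal I(\Pi)=\int_\RR r_\Pi^2$ is lower semicontinuous on $\mathcal M$. Moreover $\mathcal I(\Pi)\ge2/3$, with equality only if $r_\Pi=\kappa$.

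By~\eqref{eq:jump} and monotone convergence, the expected number of changes in a rational interval $[a,b]$ is at most $\frac{K-1}K(b-a)$. So almost surely $\zeta$ is the restriction to $\mathbb Q$ of a piecewise constant function, with locally finitely many jumps and none at a rational time.

\begin{lemma}[Rigidity]\label{lem:rigid}
If $\Pi\in\mathcal M$ and $r_\Pi=\kappa$, then almost surely all the jumps of $\zeta$ lie in a single coset of $\mathbb Z$.
\end{lemma}
\begin{proof}
Call \emph{gap} the distance between two consecutive jumps. For rational $a$, the event $\zeta(a)\ne\zeta(a+1)$ has probability $\frac{K-1}K$. This is also an upper bound on the expected number of jumps in $[a,a+1]$. So this interval almost surely contains at most one jump, and all gaps are at least $1$.

We show by induction on $k\ge1$ that almost surely every gap of length at most $k$ is an integer. The case $k=1$ is done. Assume the claim for $k$, and take rationals $a<b<a'<b'$ with $a'-b>k$ and $b'-a<k+1$. Since $\kappa$ vanishes on $[1,\infty)$, the variable
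\[
\Delta=\ip{x(b)-x(a)}{x(b')-x(a')}
\]
has mean zero. Each of $[a,b]$ and $[a',b']$ contains at most one jump, and $\Delta=0$ unless both contain one. In that case, the distance between the two jumps lies in $(k,k+1)$. If they were not consecutive, this distance would be a sum of gaps smaller than $k$, hence an integer. So they are consecutive, say $j\to l$ and $l\to j'$, and
\[
\Delta=\ip{\xi_l-\xi_j}{\xi_{j'}-\xi_l}\le-K .
\]
As $\E_\Pi\Delta=0$, this case has probability zero. A countable union over $a,b,a',b'$ excludes all gaps in $(k,k+1)$.
\end{proof}

\subsubsection{Limits of drifts}

Consider a sequence of admissible drifts with $n\to\infty$, extended by constants outside $\{0,\dots,t\}$. For an integer $L\ge1$, draw the origin $s_0$ uniformly in $(t-LT,t]$ and set $\zeta_i(u)=z_i(s_0-\lfloor uT\rfloor)$. Let $\Pi_{n,L}$ be the law of $\zeta_i$ for a uniform node $i$. Pass to a subsequence along which $\Pi_{n,L}\to\Pi_L$ for every $L$, and let $\Pi$ be a limit point of $\Pi_L$ as $L\to\infty$.

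A shift by $u$ changes a finite marginal of $\Pi_{n,L}$ by at most $|u|/L+o(1)$ in total variation. Together with~\eqref{eq:lip}, this gives $\Pi\in\mathcal M$. If the drifts belong to $\Ztri$, then $r_\Pi=\kappa$. We will use two facts.
\begin{enumerate}
\item[(a)] Let $f$ depend on finitely many coordinates, with $\E_\Pi f>a$. Then, for some $L$, the event $\frac1n\sum_if(\zeta_i)>a$ has probability bounded away from zero over $s_0$. Indeed, $f$ is bounded and $\E_{\Pi_L}f>a$ for some $L$.
\item[(b)] For $n$ large, $\frac1n\sum_i|\bar\rho_i(J,J')-\rho(J/q,J'/q)(\zeta_i)|\le3/q$, by~\eqref{eq:lip}.
\end{enumerate}
We say that a procedure \emph{succeeds} if its expected overlap at step $t$ stays bounded away from zero along the subsequence, for $n$ large. Each procedure below draws its own origin $s_0$ and is specified by finitely many rational parameters. These procedures thus form a countable list, which does not depend on the drifts.

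\begin{lemma}\label{lem:caseA}
If $\snr\cdot\mathcal I(\Pi)>1$, then a polynomial-time procedure from the list succeeds.
\end{lemma}
\begin{proof}
Choose an integer $B$ such that $I=\int_{-B}^Br_\Pi^2>1/\snr$. On the first $m=q^2$ blocks, give all nodes the weights $w(J,J')=r_\Pi((J-J')/q)\,\one_{|J-J'|\le Bq}$. Let
\[
f=\frac1m\sum_{J,J'}w(J,J')\,\rho(J/q,J'/q).
\]
As $q\to\infty$, the Riemann sums $\Lambda/q$ and $\E_\Pi f/q$ both tend to $I$. By (a) and (b), for some $L$ we have $\Gamma\ge\E_\Pi f-1-9B$ with probability bounded away from zero. Since
\[
\frac{(\E_\Pi f-1-9B)^2}{\nu\Lambda}\longrightarrow\snr\cdot I>1\qquad(q\to\infty),
\]
condition~\eqref{eq:cond} holds strictly on this event, for suitable fixed $q$ and $\delta$. It still holds after the weights are replaced by close enough rationals. We conclude with Proposition~\ref{prop:walk} and Lemma~\ref{lem:transport}.
\end{proof}

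\subsubsection{Searching for the phases}

\begin{lemma}\label{lem:caseB}
Let $1<\gamma\le3/2$. There is an open set $\mathcal O\subset\mathcal M$, depending only on $K$ and $\gamma$, which contains all the laws with autocorrelation $\kappa$ and has the following property. If $\Pi\in\mathcal O$ and $\gamma\le\snr\le3/2$, then a procedure from the list succeeds in time $e^{Cn}$, where $C$ depends only on $\gamma$.
\end{lemma}
\begin{proof}
Fix $q>9$ and $\delta>0$ with $\gamma(1-2/q)(1-9/q)^2\ge1+2\delta$, and let $m=q^2$. Let $c_0$ be the constant of Proposition~\ref{prop:walk} for these values. It depends only on $K$ and $\gamma$. We divide the first $Nm$ blocks into $N$ windows, where $N$ is chosen below.

\emph{The procedure.} To a vector of phases $h\in\{0,\dots,q-1\}^n$, associate the weights
\[
w_i^h(J,J')=\one\bigl\{\lfloor(J-h_i)/q\rfloor=\lfloor(J'-h_i)/q\rfloor\bigr\},
\]
for which $\Lambda=q$. For every $h$ and every window $k\le N$, run the algorithm of Proposition~\ref{prop:walk} with these weights. Call its output $y^{h,k}$, and draw a uniform block $J_k$ of window $k$. Define
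\[
\Phi(h)=\frac1{Nn^2}\sum_{k=1}^N(y^{h,k})^\top X^{J_k}y^{h,k}\in[0,K].
\]
Define $\hat\Phi(h)$ in the same way, with $X^{J_k}$ replaced by the average of $Y(s)$ over the validation steps of $J_k$. Select a maximizer $\hat h$ of $\hat\Phi$. Draw a uniform $k$ and a uniform training step $s$ of $J_k$, and apply Lemma~\ref{lem:transport} to $(y^{\hat h,k},s)$. It suffices to bound $\E_z\Phi(\hat h)$ from below.

\emph{Validation.} Condition on $s_0$ and on all the $y^{h,k}$ and $J_k$, which are independent of the validation snapshots. By~\eqref{eq:lip}, an overlap changes by $o(1)$ over $q$ steps. So $\hat\Phi(h)$ has mean $\Phi(h)+o(1)$, uniformly in $h$.

A block has $b=(1+o(1))T/q^2$ validation steps, and $np\theta T\ge np\theta^2T\ge1$ for $n$ large. Thus $\hat\Phi(h)$ minus its mean is a sum of independent centered terms, each bounded by
\[
\frac2{Nn^2b\,p\theta}\le\frac{C}{Nn},\qquad\text{with total variance at most}\qquad\frac{2K}{Nn^2b\,p\theta^2}\le\frac C{Nn},
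\]
where $C=C(K,q)$. By Bernstein's inequality, $|\hat\Phi(h)-\Phi(h)|>c_0/8$ has probability at most $2e^{-c_1Nn}$, where $c_1=c_1(K,\gamma)$ does not depend on $N$. Fix $N$ with $c_1N>\log q$. By a union bound over the $q^n$ phase vectors, with probability $1-o(1)$,
\begin{equation}\label{eq:select}
\Phi(\hat h)\ge\max_h\Phi(h)-c_0/4 .
\end{equation}

\emph{A good candidate exists.} Call a trajectory $\zeta$ \emph{clocked} if, for some phase $a\in\{0,\dots,q-1\}$, the value $\zeta(J/q)$ depends only on $\lfloor(J-a)/q\rfloor$ for $0\le J<Nm$. This event involves finitely many coordinates. Let $\mathcal O$ be the open set of laws in $\mathcal M$ that give it probability larger than $1-1/q$. By Lemma~\ref{lem:rigid}, this probability is $1$ when the autocorrelation is $\kappa$.

Let $\Pi\in\mathcal O$. By (a), for some $L$ and with probability bounded away from zero over $s_0$, a fraction at least $1-1/q$ of the $\zeta_i$ is clocked. Fix such an $s_0$. Let $h^*$ give the clocked nodes their phases, and the other nodes phase $0$. In every window, the quantity $\frac1m\sum_{J,J'}w_i^{h^*}(J,J')\rho(J/q,J'/q)(\zeta_i)$ is at least $q-1$ for a clocked node, since the window contains at least $q-1$ full periods. It is at least $-q$ for any node. With (b), we get in every window
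\[
\Gamma\ge(1-1/q)(q-1)-1-2q\cdot\frac3q\ge q-9 .
\]
Hence~\eqref{eq:cond} holds, and $\Phi(h^*)$ has conditional mean at least $c_0$. So $\Phi(h^*)\ge c_0/2$ with conditional probability at least $c_0/(2K)$. Together with~\eqref{eq:select} and $\Phi\ge0$, this bounds $\E_z\Phi(\hat h)$ away from zero.
\end{proof}

\subsubsection{Conclusion}

The estimator runs one procedure from the list, drawn from a fixed distribution of full support. It returns an arbitrary split if the procedure needs more snapshots than are available, or more time than the bound of Lemma~\ref{lem:caseB}. If weak recovery fails, there is a sequence of drifts along which the expected overlap tends to zero. Since overlaps are non-negative, no procedure then succeeds along any subsequence. Let $\Pi$ be a limit of this sequence.

For (ii), we have $r_\Pi=\kappa$, and Lemma~\ref{lem:caseB} with $\gamma=\snr$ gives a contradiction.

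For (i), let $\mathcal O$ be given by Lemma~\ref{lem:caseB} with $\gamma=5/4$. The lower semicontinuous function $\mathcal I$ is larger than $2/3$ on the compact set $\mathcal M\setminus\mathcal O$. Its infimum $\mathcal I_*$ on this set is therefore larger than $2/3$, and depends only on $K$. Define
\[
\delta_K=\tfrac32-\max\bigl(\tfrac54,\,1/\mathcal I_*\bigr)>0 .
\]
If $\snr>3/2-\delta_K$, then Lemma~\ref{lem:caseB} applies when $\Pi\in\mathcal O$, and Lemma~\ref{lem:caseA} applies otherwise. Both cases give a contradiction. \qed

\section{Conclusion and outlooks}

For balanced communities under arbitrary slow drift, the link between sparsity and smoothness found in~\cite{KV} has a sharp form. Low-degree methods need exactly $3/2$ times the density given by the Markov threshold, and a polynomial-time algorithm reaches this limit. Exhaustive search goes strictly further, even with two symmetric communities.

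Several questions remain. Our constant $\delta_K$ comes from compactness, and the exact statistical threshold is unknown. Our algorithm is polynomial but not practical, and a non-backtracking spectral method with triangular weights is a natural candidate to replace it. Finally, our drifts are fixed in advance. We do not know the threshold when the nodes may react to past snapshots.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:walk}}

Constants in this proof depend only on the quantities listed in the statement.

\subsubsection{The transfer operator}

Let $b_J=(1+o(1))(1-2/q)T/q$ be the number of training steps in block $J$. Consider the Euclidean space with one copy of $\RR^{K-1}$ for each training step of the window. Let $\phi_i^J$ have component $x_i(s)/\sqrt{b_J}$ at each training step $s$ of $J$, and $0$ elsewhere. Then $\ip{\phi_i^J}{\phi_j^{J'}}=\one_{J=J'}X^J_{ij}$. Define the symmetric operator
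\[
S=\frac1n\sum_i\sum_{J,J'}w_i(J,J')\,\phi_i^J(\phi_i^{J'})^\top,\qquad\mu=\norm S .
\]
For a unit vector $e\in\RR^{K-1}$, let $u_e$ be the unit vector with component $e/\sqrt{mb_J}$ at every training step of every block $J$. The average of $u_e^\top Su_e$ over an orthonormal basis of $\RR^{K-1}$ is $\Gamma$. So $\mu\ge\Gamma$, and by~\eqref{eq:cond},
\begin{equation}\label{eq:mu}
\mu^2\ge(1+2\delta)\nu\Lambda\ge\nu .
\end{equation}
Let $V^J_{ij}=\Var_z(Y^J_{ij})/n$, with $V_{ii}^J=0$. By~\eqref{eq:bal} and~\eqref{eq:var}, $V^J_{ij}\le2K\nu$ and $\frac1n\sum_jV_{ij}^J\le(1+o(1))\nu$.

Consider a path with $g\ge1$ edges, in which each vertex receives a node and each edge a block. Fix the nodes at the two ends and the blocks of the end edges. Average over the inner nodes, with repetitions allowed, and sum over the other blocks. We need two cases.
\begin{itemize}
\item[--] In a \emph{simple chain}, the edges carry $X^J_{ij}$ and the inner vertices carry $w_i(J,J')$. The result has the form $\ip{\phi}{S^{g-1}\phi'}$. Its absolute value is at most $K\mu^{g-1}\le C\mu^g$.
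\item[--] In a \emph{double chain}, the edges carry $V^J_{ij}$ and the inner vertices carry $w_i(J,J')^2$. All terms are non-negative. Bound the last edge by $2K\nu$, then sum over blocks and average over nodes, starting from that end. By~\eqref{eq:mu}, the result is at most
\[
2K\nu\bigl((1+o(1))\nu\Lambda\bigr)^{g-1}\le C\mu^{2g}(1+\delta)^{-g}.
\]
\end{itemize}
We remove self-avoidance with the identity
\begin{equation}\label{eq:saw}
\one\{i_0,\dots,i_\ell\text{ distinct}\}=\prod_{a=1}^\ell\Bigl(1-\sum_{a'<a}\one_{i_a=i_{a'}}\Bigr),
\end{equation}
which holds because the factor at the first repetition vanishes. Its expansion has at most $\ell^{2r}$ terms with $r$ equalities. In each term the equalities form a forest, so they hold with probability $n^{-r}$ for independent uniform nodes.

\subsubsection{Second moment}

Write $\E_z\norm F_F^2$ as a sum over pairs of self-avoiding walks with the same first node and the same last node. A pair of nodes $\{i,j\}$ used as an edge by one walk contributes $X^J_{ij}$. If it is used by both, it contributes $X_{ij}^JX_{ij}^{J'}+\one_{J=J'}\,nV^J_{ij}$. Expand these sums, and call an edge \emph{doubled} when the variance term is chosen.

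The doubled edges form vertex-disjoint maximal runs, each of which is a subpath of both walks. A \emph{pattern} records the positions of these runs in the two walks and their relative orientations. For a given pattern, the walks must agree along the runs, in nodes and in blocks, and at their ends. There is no other constraint between them. Let $\mathcal G$ be the graph obtained by gluing two paths of length $\ell$ accordingly.

In one pattern, all $\ell$ edges are doubled. Every other pattern has a common initial run of length $g_1\ge0$, a common final run of length $g_2\ge0$, and $k\ge0$ inner runs. There are at most $(2\ell^3)^k$ patterns with given $g_1,g_2,k$. If $g\ge g_1+g_2$ edges are doubled, then $\mathcal G$ has $2\ell-g-k$ vertices. Turn the sum over nodes into an average over all maps from the vertices of $\mathcal G$ to $[n]$. The resulting power of $n$ is
\[
n^{2-2\ell}\cdot n^{2\ell-g-k}\cdot n^g=n^{2-k}.
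\]
For the fully doubled pattern, it is $n^3$.

Now expand~\eqref{eq:saw} for both walks. There are at most $(2\ell^2)^r$ terms with $r$ equalities in total. One of the two forests has at least $r/2$ edges, so the equalities hold with probability at most $n^{-r/2}$. Mark the ends of the walks, the ends of the runs, and the vertices that occur in an equality. There are at most $2k+2r+4$ marked vertices. They cut $\mathcal G$ into $O(k+r+1)$ chains, each simple or double.

Fix the nodes at the marked vertices, and fix the blocks of the edges incident to them in one of $m^{O(k+r+1)}$ ways. This settles the equalities and the constraints $J_1=J_\ell$. The weights at marked vertices are at most $1$ in absolute value, and the remaining average factorizes over the chains. Apart from the power of $n$ above, the term is thus at most
\[
C^{k+r+1}\,n^{-r/2}\,\mu^{2\ell}\,(1+\delta)^{-g}
\]
in absolute value. Summing, and using $(1+\delta)^\ell\ge n$ and $\ell=O(\log n)$, we get
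\begin{align}
\E_z\norm F_F^2&\le Cn^2\mu^{2\ell}\sum_{r\geq0}\Bigl(\frac{C\ell^2}{\sqrt n}\Bigr)^r\Biggl[\frac n{(1+\delta)^{\ell}}+\sum_{g_1,g_2,k\geq0}(1+\delta)^{-g_1-g_2}\Bigl(\frac{C\ell^3}n\Bigr)^k\Biggr]\notag\\
&\le C'n^2\mu^{2\ell}.\label{eq:second}
\end{align}

\subsubsection{First moment}

Let $Q_{ij}=\sum_J\ip{\phi_i^J}{S^{\ell-1}\phi_j^J}$. Apply the same expansion to a single walk. The term without equalities is $\ip Q{\bar X}$, and the terms with $r\ge1$ equalities add up to at most $Cn^2\mu^\ell(C\ell^2/n)^r$. Hence
\[
\E_z\ip F{\bar X}=\ip Q{\bar X}+O(n\ell^2\mu^\ell).
\]
Let $u$ be a unit eigenvector of $S$ with eigenvalue $\pm\mu$, and let $a^J=(\ip u{\phi_i^J})_i\in\RR^n$. Since $\ell-1$ is even, $S^{\ell-1}\succeq\mu^{\ell-1}uu^\top$. So $Q\succeq\mu^{\ell-1}a^J(a^J)^\top$ for every $J$. Since $|w_i|\le1$, we have $\mu=|u^\top Su|\le\frac mn\sum_J\norm{a^J}^2$, and some block satisfies $\norm{a^J}^2\ge n\mu/m^2$. For this block,
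\[
(a^J)^\top X^Ja^J=\Bigl\lVert\sum_ia_i^J\phi_i^J\Bigr\rVert^2\ge\Bigl\langle u,\sum_ia_i^J\phi_i^J\Bigr\rangle^2=\norm{a^J}^4 .
\]
As $\bar X\succeq X^J/m$, we obtain $\ip Q{\bar X}\ge n^2\mu^{\ell+1}/m^5$. Thus $\E_z\ip F{\bar X}\ge cn^2\mu^\ell$. With~\eqref{eq:second}, this proves (i).

\subsubsection{Computation and rounding}

We follow the scheme of~\cite{HS}, starting with colour coding~\cite{AYZ}. Colour the nodes independently with $\ell+1$ colours. A given self-avoiding walk receives distinct colours with a probability $\pi_\ell\ge e^{-\ell-1}$. Restrict~\eqref{eq:F} to such walks and divide by $\pi_\ell$. This gives an unbiased estimate of $F$. It is computed in time $2^\ell n^{O(1)}=n^{O(1)}$ by dynamic programming over the set of colours used, the first and current nodes, and the first and current blocks.

Taking absolute values in the pattern expansion bounds the second moment of this estimate by $\pi_\ell^{-2}C^\ell n^3=n^{O(1)}$. Also $\mu^\ell\ge n^{-O(1)}$ by~\eqref{eq:mu}. So the average $\hat F$ of polynomially many independent copies has the same mean as $F$, and satisfies~\eqref{eq:second} with a larger constant.

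Let $Z_0=\bar X/(K-1)$. It is positive semidefinite with unit diagonal, so $\norm{Z_0}_F\le n$. For some known $c_2>0$, we have $\E_z\ip{\hat F}{Z_0}\ge2c_2n(\E_z\norm{\hat F}_F^2)^{1/2}>0$. Let $\mathcal E$ be the event $\ip{\hat F}{Z_0}>c_2n\norm{\hat F}_F$. Since $\ip{\hat F}{Z_0}\le n\norm{\hat F}_F(c_2+\one_{\mathcal E})$, Cauchy--Schwarz gives $\PP(\mathcal E)\ge c_2^2$.

Compute the point $Z$ of smallest Frobenius norm in the convex set
\[
\bigl\{Z\succeq0:\ Z_{ii}=1\text{ for all }i,\ \ip{\hat F}Z\ge\tfrac12c_2n\norm{\hat F}_F\bigr\},
\]
and take $Z=\Id$ if it is empty. On $\mathcal E$, this set contains $Z_0$, so the optimality of $Z$ gives
\[
\ip Z{Z_0}\ge\norm Z_F^2\ge c_2^2n^2/4 .
\]
On $\mathcal E$ the program is strictly feasible, and solving it to inverse polynomial accuracy only affects the constant. Let $y$ be the vector of signs of a centered Gaussian vector with covariance $Z$. As in~\cite{Nes}, $\E[yy^\top\mid Z]=\frac2\pi\arcsin[Z]\succeq\frac2\pi Z$, where the arcsine is taken entrywise and the inequality follows from the Schur product theorem. Since $y^\top\bar Xy\ge0$ always, we get $\E_z\,y^\top\bar Xy\ge c_2^4n^2/(2\pi)$. This proves (ii). \qed

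\subsection{Proof of Lemma~\ref{lem:transport}}

If $s=t$, we keep $y$. Otherwise, one round moves from $s$ to $s'=\min(t,s+\lfloor T/(4K^2)\rfloor)$, as follows. Let $0<\eta<1/(8K^2)$, and let $\tilde Y$ be the average of $Y(u)$ over the transport steps $u\in(s-\eta T,s]$. Put $v=\tilde Yy/n$. Draw independent signs $y'_i$ whose means are the numbers $\eta^2v_i$ clipped to $[-1,1]$.

We compute conditionally on $(y,s)$. Up to $O(1/n)$, the mean of $v_i$ is the average over $u$ of $\ip{x_i(u)}{M_u(y)}$. By~\eqref{eq:var}, $\E v_i^2\le C/\eta$. Clipping a number $a$ changes it by at most $a^2$, so $\E y'_i=\eta^2\E v_i+O(\eta^3)$. Let $\Sigma=\frac1n\sum_ix_i(s')x_i(s)^\top$. Using~\eqref{eq:lip} to replace $u$ by $s$, we get for $n$ large
\[
\E M_{s'}(y')=\eta^2\bigl(\Sigma M_s(y)+O(\eta)\bigr).
\]
By~\eqref{eq:lip} and~\eqref{eq:bal}, $\norm{\Sigma-\Id}\le1/2$. The event $\ov_s(y)\ge c/2$ has probability at least $c/(2K)$. On this event, for $\eta$ small enough, $\norm{\E M_{s'}(y')}\ge\eta^2\norm{M_s(y)}/4$. By Jensen's inequality, the unconditional expectation satisfies
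\[
\E_z\ov_{s'}(y')\ge\frac{\eta^4c^2}{64K}.
\]
Successive rounds use disjoint sets of transport snapshots, so the argument can be repeated with the new constant. After $O(K^2L+1)$ rounds we reach step $t$. \qed

\subsection{Proof of Proposition~\ref{prop:imp}}

We use three results from~\cite{PW} on the Kullback--Leibler contraction coefficient of a channel. Here $I$ denotes mutual information.
\begin{enumerate}
\item[(P1)] (Appendix~A there.) A binary-input channel with output laws $\mathrm{Ber}(a)$ and $\mathrm{Ber}(a')$ has coefficient $(\sqrt{a(1-a')}-\sqrt{a'(1-a)})^2$.
\item[(P2)] (Theorem~2 there.) Put independent labels $Z_v\in[K]$ on the vertices of a multigraph. For each edge, observe the two labels through an independent channel. Then $I(Z_u;Z_v\mid\text{observations})\le\log K\cdot\PP(u\leftrightarrow v)$, in the percolation where each edge is open with probability equal to its coefficient.
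\item[(P3)] (Theorem~3 and Remark~3 there.) Consider independent channels whose inputs have any joint law. Replace each by the erasure channel that reveals its input with probability equal to its coefficient. This cannot decrease the information about any of the inputs.
\end{enumerate}
By (P1), the channel from $X_{ij}(s)$ to $(A_s)_{ij}$ has coefficient
\[
\chi=(1+o(1))\,\frac{K^2p\theta^2}{\bigl(\sqrt{1+(K-1)\theta}+\sqrt{1-\theta}\bigr)^2}.
\]

Take $\eta=0$ in the first case of the proposition, and $\eta=\sqrt2-1$ in the second. For a small $\gamma>0$, let $b=\lceil(1+\gamma)(1-\eta)T\rceil$. Start from independent uniform labels. At each step congruent to $i$ modulo $b$, node $i$ begins a new \emph{epoch}: it keeps its label with probability $\eta$ and otherwise redraws it uniformly. The expected number of changes per step is at most $\varepsilon_nn/(1+\gamma)+1$. As in Lemma~\ref{lem:prior}, the drift is admissible with probability $1-o(1)$.

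Form a multigraph on the epochs. Each observation gives an edge, open with probability $\chi$. Consecutive epochs of a node are joined by a \emph{temporal} edge, open with probability $\eta^2$. Let $u,v$ be the epochs of two nodes $i\ne j$ at step $t$. We claim that
\begin{equation}\label{eq:perc}
I\bigl(X_{ij}(t);A_0,\dots,A_t\bigr)\le\log K\cdot\PP(u\leftrightarrow v).
\end{equation}
When the observations are invariant under global permutations of the labels, each single label remains uniform given the observations. The left-hand side of (P2) then equals $I(Z_u,Z_v;\text{observations})$. This proves~\eqref{eq:perc} for $\eta=0$.

For $K=2$, view the labels as signs, and use (P3) to replace the snapshots by erasure observations of the products $X_e$. The law of the epoch labels can be obtained from independent uniform signs: observe the product along each temporal edge through a binary symmetric channel of correlation $\eta$, and condition on all outputs being $+1$. Such a channel has coefficient $\eta^2$. The temporal edges form a forest, so any other outputs reduce to this case by flipping the signs of a known set of epochs. These flips preserve the erasure model. The information about $X_{ij}(t)$ is therefore the same for all values of the temporal outputs, and (P2) gives~\eqref{eq:perc}.

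An open self-avoiding path from $u$ to an epoch of $j$ alternates between temporal segments, possibly empty, and observation edges. The possible temporal segments from a given epoch have total probability at most $\sum_{k\in\mathbb Z}\eta^{2|k|}=\frac{1+\eta^2}{1-\eta^2}$. The observation edges from a given epoch have total probability at most $nb\chi$, or $b\chi$ if they must end at node $j$. Hence
\[
\PP(u\leftrightarrow v)\le\frac1n\sum_{k\ge1}\varrho^k,\qquad \varrho=nb\chi\,\frac{1+\eta^2}{1-\eta^2}=(1+\gamma+o(1))\,n\chi T\,\frac{1+\eta^2}{1+\eta}.
\]
In the first case, $\limsup\varrho\le(1+\gamma)K^2\snr$. In the second,
\[
\limsup\varrho\le(1+\gamma)\cdot\frac{2\,\snr}{1+\sqrt{1-\theta_0^2}}\cdot\frac2{1+\sqrt2}.
\]
Both bounds are smaller than $1$ for $\gamma$ small, so the information in~\eqref{eq:perc} is $O(1/n)$. By Pinsker's inequality, $\E[\hat y_i\hat y_jX_{ij}(t)]=O(n^{-1/2})$ for every estimator and all $i\neq j$. The expected overlap under the random drift thus tends to $0$. Since this drift is admissible with probability $1-o(1)$ and overlaps are non-negative, the proposition follows. \qed

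\end{document}
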